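\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{\textsc{Exact asymptotic coverage of Occam's window\\ given an error in mixture order selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any set that contains a consistent estimate of the order of a mixture has asymptotic coverage one. What distinguishes such sets is how often they recover the true order when the estimate is wrong. We determine this probability for Occam's window, the set of orders whose BIC weight or posterior probability is at least $\alpha$ times the largest. We consider Gaussian mixtures in any fixed dimension, with unequal covariances and component parameters in a compact set. The true density is a fixed mixture with interior components and order below the largest candidate. Given a selection error, the coverage of the window converges to exactly $1-\alpha$. This holds for BIC, and for the posterior under every prior with continuous positive densities, even when the mixing weights have infinite Fisher information. We also find the probability of a selection error up to logarithmic factors. In the same setting and for $\alpha<1/2$, the Vuong-type set of Casa and Ferrari with BIC as reference has limiting conditional coverage zero under the AIC correction and one under the BIC correction.
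\end{abstract}
\noindent\textbf{Keywords:} Finite mixture models, model selection confidence sets, Occam's window, selective inference, Bayes factors, moderate deviations.

\section{Introduction}

The number of components of a Gaussian mixture is usually chosen by the Bayesian Information Criterion (BIC) or by its posterior distribution \citep{RG}. Uncertainty is then conveyed by listing the orders whose score is close to the best. Occam's window \citep{MR} retains the models within a factor such as $20$ of the most probable one, and \citet{KR} regard a BIC difference above $6$ as strong evidence. For mixtures these conventions are hard to justify. Posterior odds depend heavily on the prior, and BIC does not approximate the marginal likelihood \citep{DP}. With unequal covariances, the loss of strong identifiability and infinite Fisher information also put the likelihood ratio outside the standard theory for mixtures \citep{KS}.

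Existing guarantees are of three kinds. Consistency of penalized likelihood is proved under various conditions by \citet{Ke}, \citet{GvH} and \citet{NN}. Bounds on the probability of a selection error are given by \citet{Ch} and, for Bayesian estimators, by \citet{CR}. Finite-sample lower confidence bounds for the order are obtained by \citet{WRB} and \citet{NFM}, while nontrivial uniformly valid upper bounds do not exist \citep{Do}. \citet{CF}, building on \citet{FY}, propose a two-sided set $\hat\Gamma$ around a selected order $\hat k$. Its pointwise coverage of the true order $k_0$ is automatic when $\hat k$ is consistent. Their discussion, however, states a much stronger property:
\begin{equation}\label{eq:goal}
\PP(k_0\notin\hat\Gamma)\le\alpha\,\PP(\hat k\ne k_0)\qquad\text{for large }n.
\end{equation}
They also ask how the selection procedure affects $\PP(\hat k\neq k_0)$ and the resulting set. Property \eqref{eq:goal} says that the set repairs a fraction $1-\alpha$ of the selection errors. Since it concerns an event of vanishing probability, it cannot be deduced from a limiting distribution.

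This paper shows that Occam's window with factor $1/\alpha$ satisfies \eqref{eq:goal} with asymptotic equality, for a compact parameter set and a fixed true mixture with interior components and order below the largest candidate. Equivalently, given a selection error, the odds of the true order against the selected one are asymptotically uniform on $(0,1)$. They thus behave as a selective $p$-value in the sense of \citet{FST}. The limit does not depend on the dimension, the true mixture or the parameter set. It is the same for BIC weights and for posterior probabilities, although the two procedures err at different polynomial rates. We also show that \eqref{eq:goal} fails in this setting for the set implemented by \citet{CF}.

An exponential overshoot is suggested by tail formulas for maxima of smooth Gaussian fields \citep{Su}, and frequentist readings of Bayes factors under a different conditioning go back to \citet{BBW}. Our proof uses no limiting Gaussian field. We adopt the change of measure by a sum of likelihood ratios of \citet{SY}. We then perturb a few observations slightly, so that all relevant log-likelihoods move together by a sum of random signs. This step is in the spirit of the Bernoulli part decomposition of \citet{Mc}.

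\section{Confidence set construction}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $h$ on $\RR^d$. Let $\phi_\theta$ be the Gaussian density with parameter $\theta=(\mu,\Sigma)$, and let $\Theta$ be a compact set of such parameters, with every $\Sigma$ positive definite. Write $\cM_k$ for the mixtures $\sum_{j\le k}w_j\phi_{\theta_j}$ with $w_j\geq0$, $\sum_j w_j=1$ and $\theta_j\in\Theta$. Each further component adds $q=(d+1)(d+2)/2$ parameters. The candidate orders are $\mathcal K=\{1,\dots,k_{\max}\}$, with $k_{\max}$ fixed. Put $\ell(f)=\sum_i\log f(X_i)$ and $\ell_k=\max_{\cM_k}\ell$. We study two kinds of criteria.

\begin{itemize}
\item[(P)] \emph{Penalized likelihood.} Here $\cC(k)=\ell_k-kt_n$, where $t_n$ is deterministic, $t_n=O(\log n)$ and $t_n/(\log\log n)^5\to\infty$. BIC corresponds to $t_n=(q/2)\log n$.
\item[(B)] \emph{Posterior probability.} Here $\cC(k)=\log\int e^{\ell(f)}\,\Pi_k(df)$, where $\Pi_k$ is the part of a fixed prior that is carried by order $k$. Each $\Pi_k$ has a continuous, strictly positive Lebesgue density on the product of the closed simplex and $\Theta^k$.
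\end{itemize}
Let $\hat k$ be the smallest maximizer of $\cC$ over $\mathcal K$. For $0<\alpha<1$, Occam's window is
\begin{equation}\label{eq:window}
\hat\Gamma_\alpha=\{k\in\mathcal K:\ \cC(k)\ge\cC(\hat k)-\log(1/\alpha)\}.
\end{equation}

As in \citet{CF}, the optimal order $k_0$ is the smallest $k\in\mathcal K$ that minimizes the Kullback--Leibler divergence from $h$ to $\cM_k$, that is, maximizes $\max_{f\in\cM_k}\EE\log f(X)$. They allow misspecification and require interior pseudo-true parameters. When $k_0<k_{\max}$, this requirement forces the model to be correct.

\begin{proposition}\label{prop:spec}
Let $h$ have a finite second moment and let $k_0<k_{\max}$. If an optimal mixture $f\in\cM_{k_0}$ has a component of positive weight in the interior of $\Theta$, then $h=f$ almost everywhere.
\end{proposition}

\begin{proof}
The mixture $f$ is also optimal in $\cM_{k_0+1}$. Differentiating along $(1-\varepsilon)f+\varepsilon\phi_\theta$, by monotone convergence, gives $U(\theta):=\int\phi_\theta h/f\le1$ on $\Theta$. The weighted average of $U$ over the components of $f$ is one, so $U=1$ at the interior component $\theta_1=(\mu_1,\Sigma_1)$. Near $(\mu_1,0)$, the function $(\mu,\tau)\mapsto U(\mu,\Sigma_1+\tau I)$ solves the heat equation. By the strong maximum principle, $U(\mu,\Sigma_1)=1$ for $\mu$ near $\mu_1$. Hence $\phi_{\theta_1}h/f$ and $\phi_{\theta_1}$ have the same moment generating function near zero, and so they coincide.
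\end{proof}

\section{Asymptotic coverage given a selection error}

\begin{theorem}\label{thm:main}
Assume: (C1) $\Theta$ is compact; (C2) $h$ is a fixed mixture of $k_0<k_{\max}$ Gaussian densities, with positive weights and distinct parameters in the interior of $\Theta$; (C3) the criterion is of type (P) or (B). Then, for every $\alpha\in(0,1)$,
\[
\PP(k_0\in\hat\Gamma_\alpha\mid\hat k\ne k_0)\to1-\alpha
\qquad\text{and}\qquad
\PP(\hat\Gamma_\alpha=\{k_0\})\to1 .
\]
Moreover, $\PP(\hat k\ne k_0)$ lies between $(\log n)^{-C}r_n$ and $(\log n)^{C}r_n$ for some $C$ and all large $n$, where $r_n=e^{-t_n}$ in case (P) and $r_n=n^{-1/2}$ in case (B).
\end{theorem}

Taking $k_{\max}=k_0+1$ in case (P) gives a tail version of Wilks' phenomenon. The statistic $\Lambda=\ell_{k_0+1}-\ell_{k_0}$ satisfies $\PP(\Lambda>t_n+s\mid\Lambda>t_n)\to e^{-s}$ for every $s>0$.

Lemmas \ref{lem:net}--\ref{lem:lower} reduce both criteria to finitely many likelihood ratios and control the probability of an error. Lemmas \ref{lem:move} and \ref{lem:signs} provide the perturbation, and Proposition \ref{prop:flat} uses it to obtain the exponential overshoot.

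\paragraph{Notation.} Put $L=\log n$, $D=\log L$ and $p=k_0q-1$. Positive constants $c,C$ may change from line to line and do not depend on $n$, which is taken large. We identify a mixture with its parameter vector, and embed $\cM_k$ in $\cM=\cM_{k_{\max}}$ by appending fixed components of weight zero. For $f,f'\in\cM$ let
\[
g_f=\log(f/h),\quad S_f=\sum_ig_f(X_i),\quad H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2,\quad H_f=H(f,h).
\]
The symbols $\PP_f$ and $\EE_f$ refer to sampling from $f$, so that $d\PP_f/d\PP=e^{S_f}$. By (C1), uniformly in $f\in\cM$,
\begin{equation}\label{eq:basic}
f(x)\le Ce^{-c|x|^2},\qquad|\log f(x)|\le C(1+|x|^2),\qquad|\nabla\log f(x)|\le C(1+|x|).
\end{equation}
Markov's inequality applied to the square root of the likelihood ratio gives
\begin{equation}\label{eq:hell}
\PP_f(S_{f'}-S_f>-y)\le\exp\{y/2-nH^2(f,f')/2\}.
\end{equation}
We also use the linear independence of distinct Gaussian densities over the polynomials. It holds because, along a generic ray, their exponents differ by nonconstant polynomials.

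\paragraph{Reduction to finitely many alternatives.} Fix a constant $A\geq p+2$, to be chosen later. Other constants may depend on $A$.

\begin{lemma}\label{lem:net}
There is $C_A\ge A$ such that $\cB=\{f\in\cM:nH_f^2\le C_AL\}$ has the following properties. On each fixed bounded subset of $\RR^d$, $\sup_{f\in\cB}|g_f|\le L^Cn^{-1/2}$. There is a Borel partition of $\cB$ into at most $L^C$ cells such that, with probability $1-O(n^{-A})$,
\begin{itemize}
\item[(i)] $S_f\le-AL$ for all $f\in\cM\setminus\cB$;
\item[(ii)] $|S_f-S_{f'}|+\sum_i(g_f-g_{f'})^2(X_i)\le CL^{-2}$ for all $f,f'$ in a common cell.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a centred cube $Q$ of side $C\sqrt L$ whose complement has mass at most $n^{-A-3}$ under every $f\in\cM$. We may assume that all observations lie in $Q$. On $Q$ we have $f\ge n^{-C}$, so $\log f$ is $n^C$-Lipschitz in the parameters. Every subset of $\cM$ therefore contains a net of size $n^C$ that approximates $\log f$ within $n^{-2}$ on $Q$. Applying \eqref{eq:hell} to a net of $\cM\setminus\cB$ proves (i) for large $C_A$.

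Fix $x\in Q$ and a cube $I\ni x$ of side $L^{-1/2}$. On $I$, each $\phi_\theta/\phi_\theta(x)$ is the exponential of a uniformly bounded quadratic. Thus $f$ and $h$ vary by bounded factors on $I$. Truncating the exponential series shows that $f-h$ is within $(f+h)(x)/n$ of a polynomial of degree $N=2\lceil L\rceil$ there. By expansion in Legendre polynomials, the supremum of this polynomial on $I$ is at most $(N+1)^d$ times its root mean square. It follows that
\[
|f-h|(x)\le L^C\{H_f\,(f+h)^{1/2}(x)+(f+h)(x)/n\}.
\]
Hence $|\sqrt f-\sqrt h|\le L^Cn^{-1/2}$ on $Q$ for $f\in\cB$, which proves the first assertion.

The subgraphs of the functions $\sqrt f-\sqrt h$, $f\in\cM$, form a definable family in the real exponential field. This field is o-minimal \citep{Wi}, so the family has finite VC dimension \citep{La}. Under any probability measure, a VC-subgraph class bounded by $F$ is covered by $C\epsilon^{-C}$ balls of $L^2$-radius $\epsilon F$, with $C$ depending only on the VC dimension \citep[Theorem 2.6.7]{VW}. Using the uniform measure on $Q$, we can split $\cB$ into $L^C$ cells of $H$-diameter at most $L^{-3}n^{-1/2}$.

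Refine these cells by recording each $\theta_j$ to precision $L^{-4}$ and each $\log(w_j\vee n^{-C'})$ to precision $L^{-3}$, with $C'$ large. There are still at most $L^C$ cells. For $f,f'$ in one cell, $a=\one_Q\log(f/f')$ satisfies $|a|\le CL^{-3}$ and $n\int fa^2\le CL^{-6}$. The set $\{f<h/4\}$ has $h$-mass at most $4H_f^2$, so $n\int ha^2\le CL^{-5}$. Also
\[
\int ha=\int(h-f)a+\int_Qf(a+e^{-a}-1)+\int_Q(f-f')=O(L^{-2}/n),
\]
where the first integral is bounded by $H_f\{2\int(f+h)a^2\}^{1/2}$. Bernstein's inequality for $a$ and $a^2$, with a union bound over the $n^C$ pairs from nets of the cells, gives (ii).
\end{proof}

Let $\cN$ contain one mixture from each cell. By linear independence, $h$ has exactly $k_0!$ representations in $\cM_{k_0}$, each with nonsingular Fisher information. Near one of them, choose affine coordinates $\vartheta\in\RR^p$ with $f_0=h$ and identity information. Let $u$ be the score at $0$ and put $Y=n^{-1/2}\sum_iu(X_i)$. Note that $|u(x)|\le C(1+|x|^2)$.

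\begin{lemma}\label{lem:null}
With probability $1-O(n^{-A})$, and with deterministic bounds on the $o(1)$ terms,
\[
\ell_{k_0}-\ell(h)=\tfrac12|Y|^2+o(1),\qquad
\int e^{S_f}\,\Pi_{k_0}(df)=\{\kappa+o(1)\}\,n^{-p/2}e^{|Y|^2/2},
\]
where $\kappa>0$ is a constant. On the same event, any maximizer $\hat f_{k_0}$ of $\ell$ over $\cM_{k_0}$ satisfies $\sum_ig_{\hat f_{k_0}}^2(X_i)\le C(1+|Y|^2)$.
\end{lemma}

\begin{proof}
Near $0$, the first three derivatives of $\log f_\vartheta(x)$ are bounded by a polynomial in $|x|$. Bernstein's inequality and truncation to $Q$ give, with the stated probability, $|Y|\le C\sqrt L$, $\sum_i|X_i|^4\le Cn$, and
\[
S_{f_{z/\sqrt n}}=z^\top Y-|z|^2/2+o(1)\quad\text{uniformly in }|z|\le C'\sqrt L,
\]
for any fixed $C'$. By compactness and nonsingularity, this region contains $\cB\cap\cM_{k_0}$ up to relabelling when $C'$ is large. Lemma \ref{lem:net}(i) controls the rest of $\cM_{k_0}$. Maximizing and integrating in $z$ give the two expansions. The last claim follows because the maximizer is $z=Y+o(1)$ and $|g_{f_\vartheta}(x)|\le C|\vartheta|(1+|x|^2)$.
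\end{proof}

\begin{lemma}\label{lem:vol}
In case (B), $\Pi_k(H_f\le r)\le Cr^{p+1}\log^2(1/r)$ for all $k>k_0$ and small $r$.
\end{lemma}

\begin{proof}
Let $m(\theta)$ be the vector of moments of $\phi_\theta$ of degrees $0$ to $N$. Finite sums of polynomials times Gaussian densities are determined by their moments. Any finite linearly independent family of them therefore has independent moment vectors for large $N$.

If $H_f\le r$, then $\sum_jw_jm(\theta_j)$ is within $Cr$ of the moment vector of $h$. This remains true when all weights are multiplied by a factor in $[1,1+r]$. It thus suffices to let the weights be unnormalized and to bound the volume of the set defined by this moment condition by $Cr^{p+2}\log^2(1/r)$. By compactness we may work near one parameter vector that represents $h$. At this base point, let the components $1,\dots,k_0$ have positive weights and the $k_0$ true parameters. Label another component $0$, and freeze the remaining ones. We must bound the volume on which
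\[
\Psi=\sum_{j=0}^{k_0}w_jm(\theta_j)
\]
lies in a ball of radius $Cr$, uniformly in its centre. Let $\mathcal T$ be the $(p+1)$-dimensional span of $m$ and its first derivatives at the true parameters.

Suppose first that the base value of $\theta_0$ is not a true parameter. Then the derivative of $\Psi$ in the $p+2$ variables $w_0,(w_j,\theta_j)_{j\ge1}$ is injective, and the volume is $O(r^{p+2})$.

Otherwise, say $\theta_0=\theta_1$ at the base point. Use the variables $w_0$, $\zeta=\theta_0-\theta_1$ and $a=(w,\theta_1,(w_j,\theta_j)_{j\ge2})$, where $w=w_0+w_1$. Let $y$ be the orthogonal projection of $\Psi$ on $\mathcal T$. Replacing $a$ by $y$ is a local diffeomorphism. Let $\partial_1$ and $\partial_2$ denote derivatives in the first coordinate of $\mu$ and in $\Sigma_{11}$, so that $\partial_1^2m=2\partial_2m$. Choose a linear form $e$ that vanishes on $\mathcal T$ and has $e(\partial_1^3m(\theta_1))=1$ at the base point. Since $\Psi$ does not depend on $\zeta$ when $w_0=0$,
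\[
e(\Psi)=F_0(y)+w_0F(y,w_0,\zeta)
\]
with $F_0$ and $F$ smooth. Hold $y$ at its base value. To first order in $\zeta$, $\theta_1$ then moves by $-(w_0/w)\zeta$ and the rest of $a$ stays fixed. As $e$ vanishes on $\mathcal T$, the change in $e(\Psi)$ is
\[
\tfrac12w_0(1-w_0/w)\,e\big(\nabla^2m(\theta_1)[\zeta,\zeta]\big)+O(|\zeta|^3).
\]
Here $1-w_0/w>0$, $e(\partial_1^2m)=0$ and $e(\partial_1\partial_2m)=1/2$. So $F$ has a nondegenerate saddle in the two corresponding coordinates of $\zeta$; at $w_0=0$ this follows by continuity. By the Morse lemma with parameters, a smooth change of these two coordinates turns $F$ into $\xi_1\xi_2$ plus a function of the other variables. In a bounded square, the set where $\xi_1\xi_2$ lies in a given interval of length $Cr/w_0$ has area at most $C\min\{1,(r/w_0)\log(1/r)\}$. Integrating over $w_0$, and over $y$ in a ball of radius $Cr$, gives the bound.
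\end{proof}

\begin{lemma}\label{lem:lower}
For each $y\in[1,AL/2]$ there is a set $\mathcal U\subset\cB\cap\cM_{k_0+1}$, of parameter volume at least $cn^{-(p+1)/2}L^{-1/2}$, such that every $f\in\mathcal U$ satisfies
\[
\PP(S_f\ge y,\ |Y|^2\le CD)\ge cL^{-1/2}e^{-y}.
\]
The constants do not depend on $y$.
\end{lemma}

\begin{proof}
Let $\theta$ range over a small closed ball in $\Theta$ that is close to a true parameter but contains none. For $\vartheta$ near $0$, the ratios $\phi_\theta/h$ and $f_\vartheta/h$, and the first two $\vartheta$-derivatives of the latter, are bounded by $F(x)=Ce^{c|x|^2}$, with $c$ so small that $\int F^{10}h<\infty$. Write $\phi_\theta/h-1=\beta_\theta^\top u+s_\theta$, with $s_\theta$ orthogonal to $u$ in $L^2(h)$. By linear independence, $\|s_\theta\|\ge c$. Let $\mathcal U$ consist of the mixtures
\[
f=(1-\varepsilon)f_{a-\varepsilon\beta_\theta}+\varepsilon\phi_\theta,\qquad|a|\le n^{-1/2},\quad\varepsilon>0,\quad y\le n\varepsilon^2\|s_\theta\|^2/2\le y+1 .
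\]
This set has the stated volume. For its elements, $f/h-1=a^\top u+\varepsilon s_\theta+O(\varepsilon^2F)$ and $-C\varepsilon(1+|x|^2)\le g_f\le C\varepsilon F$. By Taylor expansion, $S_f$ has mean $y+O(1)$ and variance of order $y$ under $\PP_f$, and its Lyapunov ratio is $O(n^{-1/2})$. In particular $nH_f^2\le\EE_fS_f\le C_AL$. The Berry--Esseen theorem gives $\PP_f(y\le S_f\le y+1)\ge cL^{-1/2}$. Since $\EE_fY=O(1)$, Bernstein's inequality gives $\PP_f(|Y|^2>CD)\le1/L$. The claim follows from $d\PP/d\PP_f=e^{-S_f}$.
\end{proof}

\paragraph{A perturbation of the sample.} The next lemma moves an observation so that every $g_{f'}$ changes little, while the change in a given $g_f$ keeps a definite share of its variance.

\begin{lemma}\label{lem:move}
There is $\lambda>0$ such that, uniformly in $f\in\cB$,
\begin{equation}\label{eq:mom}
\EE_fe^{\lambda g_f(X)}\le1+CH_f^2,\qquad\EE_fg_f^2(X)\ge cH_f^2,\qquad\EE_f|g_f(X)|^j\le C_jH_f^2\quad(j\ge2).
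\end{equation}
For each $f\in\cB$ and $\eta\in[1/L,1]$ there is a pair $(U,U')$, both with density $f$, such that
\begin{equation}\label{eq:pair}
\sup_{f'\in\cB}|g_{f'}(U)-g_{f'}(U')|\le C\eta,\qquad\EE\{g_f(U)-g_f(U')\}^2\ge c\eta^2H_f^2 .
\end{equation}
\end{lemma}

\begin{proof}
Represent a draw from $f$ as $\mu_J+\sqrt{2\rho}\,\Sigma_J^{1/2}v$. Here $J$ is the component label, $v$ is uniform on the unit sphere, and $\rho$ has density $\pi(\rho)\propto\rho^{d/2-1}e^{-\rho}$, all independent. Call $\{\rho<d+1\}$ the core. Its points lie in a fixed bounded set, so $\sup_{\cB}|g_{f'}|\le1/L$ there by Lemma \ref{lem:net}. By \eqref{eq:basic}, changing $\rho$ by $\eta$ within $[d,\infty)$ changes every $g_{f'}$ by at most $C_0\eta$, for a constant $C_0$.

For a square integrable function $G(J,v,\rho)$, let $\nabla_\eta G=G(J,v,\rho)-G(J,v,\rho-\eta)$ off the core, and $\nabla_\eta G=0$ on it. Since $\pi(\rho+\eta)\le e^{-\eta/2}\pi(\rho)$ for $\rho\ge d$, the triangle inequality in $L^2$ gives $\|G\|\le\|G\one_{\rm core}\|+\|\nabla_\eta G\|+e^{-\eta/4}\|G\|$. We obtain the Hardy-type inequality
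\begin{equation}\label{eq:hardy}
\|G\|\le C\eta^{-1}\big(\|G\one_{\rm core}\|+\|\nabla_\eta G\|\big).
\end{equation}

Write $g=g_f$ and $b=1+C_0$. We pass to exponential moments in the usual way \citep[see][]{BL}. The function $G=(e^{\lambda(g-b)/2}-1)_+$ vanishes on the core, is square integrable for small $\lambda$ by \eqref{eq:basic}, and satisfies $|\nabla_1G|\le C\lambda(1+G)\one\{g\ge1\}$. For small $\lambda$, \eqref{eq:hardy} gives $\|G\|^2\le C\int_{g\ge1}f\le CH_f^2$. Hence $\int_{g>b}fe^{\lambda g}\le CH_f^2$. On $[0,e^b]$ we have $z^{1+\lambda}-1-(1+\lambda)(z-1)\le C(\sqrt z-1)^2$. Taking $z=f/h$ and integrating against $h$ proves the first bound in \eqref{eq:mom}. The third follows by splitting at $g=\pm b$, since $f|g|^j\le C_jh$ on $\{g<-b\}$ and this set has $h$-mass at most $CH_f^2$.

Next apply \eqref{eq:hardy} to draws from $h$, with $\eta=1$ and $G=\one\{g<-b\}$. This gives
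\[
\int_{g<-b}h\le C\int_{|g+b|\le C_0}h\le C\int fg^2 .
\]
On $\{g\ge-b\}$ we have $(\sqrt f-\sqrt h)^2\le Cfg^2$, so the second bound follows. Jensen's inequality gives $0\le\EE_fg\le CH_f^2$. As $H_f\to0$, we conclude that $\mathrm{Var}_f(g)\ge cH_f^2$.

Finally, draw $U$ from $f$ and obtain $U'$ by one of two moves, each chosen with probability $1/2$. The first redraws $(J,v,\rho)$ from its conditional law on the core if $U$ is in the core, and otherwise does nothing. The second is a Metropolis step for $\pi$ with proposal $\rho\pm\eta$, rejected if either value is below $d$. Both moves preserve the law, and the first bound in \eqref{eq:pair} holds. Off the core the downward proposal is always accepted. If $\bar g$ is the mean of $g$ on the core, then
\[
\EE\{g(U)-g(U')\}^2\ge\|(g-\bar g)\one_{\rm core}\|^2+\tfrac14\|\nabla_\eta g\|^2\ge c\eta^2\|g-\bar g\|^2\ge c\eta^2H_f^2,
\]
by \eqref{eq:hardy}.
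\end{proof}

\begin{lemma}\label{lem:signs}
Let $W=\sum_ib_i\epsilon_i$ with independent symmetric signs $\epsilon_i$, and put $\sigma^2=\sum_ib_i^2$ and $\psi(z)=\EE[e^{z-W}\one\{W>z\}]$. Fix $s_0$. As $\max_i|b_i|\to0$, $\Delta\to\infty$ and $\sigma^2/\Delta\to\infty$,
\[
\psi(z+s)=\{1+o(1)\}\psi(z)+O(e^{-3\Delta})\quad\text{uniformly in }z\in\RR,\ |s|\le s_0.
\]
\end{lemma}

\begin{proof}
If $|z|>4\sigma\sqrt\Delta$, both values of $\psi$ are at most $\PP(|W|>3\sigma\sqrt\Delta)+e^{s_0-\sigma\sqrt\Delta}$. This is $O(e^{-3\Delta})$ by Hoeffding's inequality. Otherwise there is $\gamma$ with $|\gamma|\le2|z|/\sigma^2=o(1)$ and $\sum_ib_i\tanh(\gamma b_i)=z$. Under the law tilted by $e^{\gamma W}$, the signs are independent and $W$ has mean $z$ and variance $\sigma^2\{1+o(1)\}$. Writing $\tilde\EE$ for the tilted expectation,
\[
\psi(z+s)=e^{-\gamma s}\,\EE[e^{\gamma(W-z)}]\;\tilde\EE\big[e^{-(1+\gamma)(W-z-s)}\one\{W>z+s\}\big].
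\]
The last integrand has total variation $2$. By the Berry--Esseen theorem, its expectation differs from the Gaussian value by $O(\max_i|b_i|/\sigma)$, and so equals $\{1+o(1)\}/(\sigma\sqrt{2\pi})$. The right side is therefore free of $s$ up to a factor $1+o(1)$.
\end{proof}

\paragraph{The exponential overshoot.} Given a finite deterministic array of numbers $v_{jf}\in[0,1]$, which may depend on $n$, define
\begin{equation}\label{eq:T}
\Phi=\max_j\log\sum_{f\in\cN}v_{jf}e^{S_f},\qquad T=\Phi-\tfrac12|Y|^2 .
\end{equation}
This form covers both maximized and integrated likelihoods.

\begin{proposition}\label{prop:flat}
Let $t=O(L)$ and $t/D^5\to\infty$, and fix $s_0$. There are numbers $I_n\geq0$ such that, for every $b>0$ and uniformly in $|y-t|\le s_0$,
\[
e^y\,\PP(T>y)=\{1+o(1)\}I_n+O(L^{-b}).
\]
\end{proposition}

\begin{proof}
Put $\omega=(t/D^5)^{1/11}$, $\Delta=\omega D$ and $\eta=1/(\omega\Delta)$. Then $\omega\to\infty$, $|\cN|\le e^\Delta$, $\eta\ge1/L$ and $\eta^4t=\omega^2\Delta$. We prove the claim with remainder $O(e^{-2\Delta})=O(L^{-2\omega})$. Let $Z=\sum_{f\in\cN}e^{S_f}$ and $\xi(y)=\one\{T>y\}/Z$. Then
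\begin{equation}\label{eq:change}
\PP(T>y)=\sum_{f\in\cN}\EE_f\,\xi(y),\qquad0\le\xi(y)\le e^{-y},
\end{equation}
the bound holding because $e^T\le Z$. In each term we may thus discard an event of $\PP_f$-probability $O(e^{-3\Delta})$. All estimates below are uniform in $f$.

\emph{Step 1: alternatives close to $h$.} By \eqref{eq:mom}, there is $c_1>0$ such that
\begin{equation}\label{eq:small}
\PP_f(S_f>t/2)\le\exp(-\lambda t/2+CnH_f^2)\le e^{-\lambda t/4}\quad\text{if }nH_f^2\le c_1t.
\end{equation}
By Markov's inequality, $\PP_f(Z>e^{S_f+4\Delta})\le e^{-3\Delta}$. For these $f$ we therefore have $\PP_f(T>y)=O(e^{-3\Delta})$, and their terms can be dropped. From now on, fix $f\in\cN$ with $nH_f^2>c_1t$.

\emph{Step 2: random signs.} Take independent pairs $(U_i,U_i')$, $i\le n$. With probability $\eta^2$ the pair is drawn as in Lemma \ref{lem:move}, and otherwise $U_i=U_i'$ is drawn from $f$. Let $X_i=U_i$ or $X_i=U_i'$ according to an independent sign $\epsilon_i=\pm1$. The sample then has law $\PP_f$. For any function $a$,
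\[
\sum_ia(X_i)=\sum_i\frac{a(U_i)+a(U_i')}2+W(a),\qquad W(a)=\sum_i\epsilon_i\frac{a(U_i)-a(U_i')}2 .
\]
Put $W=W(g_f)$, and let $\sigma^2$ be its variance given the pairs. By \eqref{eq:pair}, $\sigma^2$ is a sum of independent variables in $[0,C\eta^2]$, with mean at least $c\eta^4t$. By Chernoff's bound, for some $c_2>0$ the event $E_f=\{\sigma^2\ge c_2\omega^2\Delta\}$ has probability at least $1-e^{-c\eta^2t}\ge1-e^{-3\Delta}$.

\emph{Step 3: the relevant log-likelihoods move together.} Let $\cN_f=\{f'\in\cN:nH^2(f,f')\le14\Delta\}$. By \eqref{eq:hell} with $y=5\Delta$, outside an event of probability $e^{-3\Delta}$,
\begin{equation}\label{eq:far}
\sum_{f'\in\cN\setminus\cN_f}e^{S_{f'}}\le e^{S_f-4\Delta}\le e^{-4\Delta}Z .
\end{equation}
For $f'\in\cN_f$ and $a=g_{f'}-g_f$, the summands of $W(a)$ are centred and bounded by $C\eta\le1$. Their total variance is at most $Cn\eta^2\EE_f\min(a^2,1)\le Cn\eta^2H^2(f,f')\le C\eta^2\Delta$. The summands of $W(u)$ have $j$th absolute moments at most $\eta^2C^jj!$. By Bernstein's inequality, outside an event of probability $O(e^{-3\Delta})$,
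\begin{equation}\label{eq:near}
\max_{f'\in\cN_f}|W(g_{f'})-W|\le C\eta\Delta=C/\omega,\qquad n^{-1/2}|W(u)|\le C\eta\sqrt\Delta .
\end{equation}

Define $\bar Z$, $\bar\Phi$ and $\bar T$ as $Z$, $\Phi$ and $T$, with three replacements: $\cN$ by $\cN_f$, $S_{f'}$ by $S_{f'}-W(g_{f'})$, and $Y$ by $\bar Y=Y-n^{-1/2}W(u)$. These quantities depend only on the pairs, and $e^{\bar T}\le\bar Z$. Put
\[
\bar\xi(y)=\one\{\bar T+W>y\}/(\bar Ze^W)\le e^{-y}.
\]
On the event where \eqref{eq:far} and \eqref{eq:near} hold,
\[
Z=\{1+o(1)\}\bar Ze^W,\qquad e^\Phi=\{1+o(1)\}e^{\bar\Phi+W}+O(e^{-4\Delta}Z).
\]
If $Z>e^{t+3\Delta}$, both $\xi$ and $\bar\xi$ are $O(e^{-t-3\Delta})$. Suppose instead that $Z\le e^{t+3\Delta}$ and that one of $T$ and $\bar T+W$ exceeds $t-s_0-1$. Then $e^{-4\Delta}Z=o(e^t)$, so $\Phi=\bar\Phi+W+o(1)$. Also one of $|Y|^2$ and $|\bar Y|^2$ is at most $7\Delta$, so they differ by $O(\eta\Delta)=o(1)$. Thus $T=\bar T+W+o(1)$. In all cases, for a deterministic sequence $\varepsilon_n\to0$,
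\begin{equation}\label{eq:sandwich}
(1-\varepsilon_n)\bar\xi(y+\varepsilon_n)-Ce^{-t-3\Delta}\le\xi(y)\le(1+\varepsilon_n)\bar\xi(y-\varepsilon_n)+Ce^{-t-3\Delta}.
\end{equation}

\emph{Step 4: averaging over the signs.} Given the pairs, the expectation of $e^y\bar\xi(y)$ is $e^{\bar T}\bar Z^{-1}\psi(y-\bar T)$, read as zero if $\bar T=-\infty$. On $E_f$, Lemma \ref{lem:signs} shows that this equals
\[
\{1+o(1)\}e^{\bar T}\bar Z^{-1}\psi(t-\bar T)+O(e^{-3\Delta})\quad\text{uniformly in }|y-t|\le s_0+1.
\]
Let $I_n$ be the sum of $\EE_f[\one_{E_f}e^{\bar T}\bar Z^{-1}\psi(t-\bar T)]$ over the $f\in\cN$ with $nH_f^2>c_1t$. The claim now follows from \eqref{eq:change} and \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $t=t_n$ in case (P) and $t=L/2-(p+3)D$ in case (B). Choose $A$ with $AL\ge4k_{\max}t+(p+2)L$. The events excluded in Lemmas \ref{lem:net} and \ref{lem:null} then have probability $O(e^{-t}/n)$, and we work outside them. For $k<k_0$, the compact set $\cM_k$ does not contain $h$, so it is disjoint from $\cB$ for large $n$. Hence $\cC(k)\le\cC(k_0)-L$ for these orders. With $R=\max_{k>k_0}\cC(k)-\cC(k_0)$, it follows that
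\[
\hat k\ne k_0\iff R>0,\qquad k_0\notin\hat\Gamma_\alpha\iff R>\log(1/\alpha),\qquad\hat\Gamma_\alpha=\{k_0\}\iff R<\log\alpha .
\]

We now express $R$ through \eqref{eq:T}. In case (P), let $j$ range over the pairs $(k,f')$ such that $k>k_0$, $f'\in\cN$ and the cell of $f'$ meets $\cM_k$. Set $v_{jf}=e^{-(k-k_0-1)t}\one\{f=f'\}$. In case (B), let $j$ range over the orders above $k_0$, and set $v_{jf}=\kappa^{-1}n^{p/2}e^t\,\Pi_j(\text{cell of }f)$. This is at most one by Lemma \ref{lem:vol}. In both cases, Lemmas \ref{lem:net} and \ref{lem:null} give
\[
e^R=\{1+o(1)\}e^{T-t}+o(1).
\]
By Proposition \ref{prop:flat}, for every fixed $s\in\RR$ and every $b>0$,
\begin{equation}\label{eq:R}
e^{t+s}\,\PP(R>s)=\{1+o(1)\}I_n+O(L^{-b}).
\end{equation}
Moreover, \eqref{eq:change} gives $\PP(R>s)\le L^Ce^{-t}\to0$. This proves the upper bound on $\PP(\hat k\ne k_0)$, and that $\PP(\hat\Gamma_\alpha=\{k_0\})\to1$.

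For the lower bound, apply Lemma \ref{lem:lower} with $y=t+C'D$. In case (P), any $f\in\mathcal U$ gives $R\ge S_f-|Y|^2/2-t-o(1)$. In case (B), there are at most $L^C$ cells, so some cell that meets $\mathcal U$ has $\Pi_{k_0+1}$-mass at least $L^{-C}n^{-(p+1)/2}$. For $f\in\mathcal U$ in that cell, $R\ge S_f-|Y|^2/2-t-CD$. These constants do not depend on $C'$. Taking $C'$ large gives $\PP(R>0)\ge L^{-C}e^{-t}$, which is the required lower bound.

It follows that $I_n\ge L^{-C}$, so the remainder in \eqref{eq:R} is $o(I_n)$ for large $b$. Therefore $\PP(R>s)/\PP(R>0)\to e^{-s}$. Taking $s=\log(1/\alpha)$ completes the proof.
\end{proof}

\paragraph{Comparison with the Vuong-type set.} Let $\hat f_k$ maximize $\ell$ over $\cM_k$, and let $\hat s_k^2$ be the empirical variance of the values $\log(\hat f_{\hat k}/\hat f_k)(X_i)$. Following \citet{Vu}, the set of \citet{CF} is
\[
\hat\Gamma^V=\{\hat k\}\cup\Big\{k\ne\hat k:\ \frac{\ell_{\hat k}-\ell_k-\delta_n(\hat k,k)}{\sqrt n\,\hat s_k}\le z_\alpha\Big\},
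\]
where $z_\alpha$ is the upper $\alpha$-quantile of the standard normal law. Their numerical work uses BIC to choose $\hat k$ and a bounded, AIC-type correction $\delta_n$.

\begin{theorem}\label{thm:vuong}
Assume (C1) and (C2), let $\hat k$ be chosen by BIC, and let $0<\alpha<1/2$. Then $\PP(k_0\in\hat\Gamma^V\mid\hat k\ne k_0)$ tends to zero if $\delta_n$ is uniformly bounded, and to one if $\delta_n(\hat k,k)=(\hat k-k)(q/2)\log n$.
\end{theorem}

\begin{proof}
Let $t=qL/2$. By Theorem \ref{thm:main}, we may ignore events whose probability is $O(L^{-b}e^{-t})$ for every $b$. Given an error, we may thus assume that $\hat k>k_0$ and that $\hat f_{\hat k}$ lies in the cell of some $f\in\cN$ with $S_f>t+|Y|^2/2-1$. By Markov's inequality we may also assume that $S_f\le t+\sqrt L$, so that $|Y|^2\le3\sqrt L$.

For any event $F$,
\[
\PP(S_f>t-1,\,F)\le e^{1-t}\,\PP_f(S_f>t-1,\,F).
\]
By \eqref{eq:small}, we may therefore assume that $nH_f^2>c_1t$. Put $G_f=\sum_ig_f^2(X_i)$. The moment bounds \eqref{eq:mom} give $\EE_fG_f^j\le C_jL^j$ for every $j$, so $\PP_f(G_f>L^{3/2})=O(L^{-b})$ for every $b$. They also give $\PP_f(G_f<cL)\le e^{-cL}$, by the lower-tail bound for sums of nonnegative variables. As $|\cN|\le L^C$, we may assume that $cL\le G_f\le L^{3/2}$.

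Lemma \ref{lem:net}(ii), the last claim of Lemma \ref{lem:null} and $\ell_{\hat k}-\ell_{k_0}=O(L)$ now give $cL\le n\hat s_{k_0}^2\le CL^{3/2}$. For bounded $\delta_n$, the numerator of the statistic at $k=k_0$ is at least $t-O(1)$, so the statistic diverges. With the BIC correction the numerator is $R$, which is conditionally tight by Theorem \ref{thm:main}. The statistic then tends to $0<z_\alpha$.
\end{proof}

Theorem \ref{thm:vuong} leaves the unconditional coverage of $\hat\Gamma^V$ intact, since it follows from the consistency of BIC. The derivation of \eqref{eq:goal} in \citet{CF} applies an unconditional normal limit on the event $\{\hat k\ne k_0\}$. It also assumes a unique pseudo-true parameter for every order, which cannot hold above $k_0$.

\section{Numerical implications}

Theorem \ref{thm:main} attaches error rates to the evidence scale of \citet{KR}. Table \ref{tab:scale} gives the limiting fraction of selection errors in which the wrong order beats the true one by more than each conventional margin. The entries are computed from the theorem; no simulation is involved. The customary factor $20$ in Occam's window, a BIC difference of $5.99$, gives limiting conditional coverage $95\%$.

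\begin{table}[h]
\centering
\caption{Limiting probability, given a selection error, that $2\{\cC(\hat k)-\cC(k_0)\}$ exceeds a margin.}\label{tab:scale}
\begin{tabular}{lccc}
\toprule
Margin & $2$ (positive) & $6$ (strong) & $10$ (very strong)\\
\midrule
Probability & $0.368$ & $0.050$ & $0.007$\\
\bottomrule
\end{tabular}
\end{table}

The selection procedure does determine how often errors occur. Up to logarithmic factors, BIC errs with probability $n^{-3/2}$ for univariate data and $n^{-3}$ for bivariate data. The posterior mode errs with probability $n^{-1/2}$ in every dimension. This matches the order of the upper bound that \citet{CR} obtain for Bayesian order estimators under their regularity conditions.

\section{Discussion and future directions}

Under (C1)--(C3), the penalty or prior governs the frequency of selection errors, while the width of the window alone governs the limiting fraction that is repaired. The set \eqref{eq:window} thus attains asymptotically the property sought by \citet{CF}. It uses only the scores already computed for selection, and needs no null distribution or resampling.

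The guarantee is pointwise in $h$, and it cannot be uniform. At a fixed sample size, a mixture of order $k_0+1$ can be arbitrarily close to one of order $k_0$, so a set that collapses to $\{k_0\}$ under the latter must miss the former. Such underestimation errors are negligible in the limit but can dominate in small samples. The theorem says nothing about that regime, and the proof gives only a slow rate of convergence.

Several cases remain open. When $k_0=k_{\max}$, every error is an underestimation and the conditioning event is a large deviation. With unbounded means, one outlier can supply the whole likelihood gain, and Lemma \ref{lem:move} would need a replacement. Priors whose density vanishes or diverges at the boundary of the simplex require new versions of Lemmas \ref{lem:vol} and \ref{lem:lower}. Finally, Proposition \ref{prop:flat} uses Gaussianity only through the size of $\cN$, the tails of the score and Lemma \ref{lem:move}. Verifying these ingredients for other kernels is a natural route to the same calibration for skewed and heavy-tailed mixtures.

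\end{document}
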